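# Specification testing in semiparametric formation models for directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one directed network can be used to check the standard link formation model, in which degree heterogeneity and homophily enter additively and the noise distribution is unknown. Node traits are independent draws, and traits and covariates have densities bounded above and below. Under both hypotheses, the link probability is a function of $D$ observed and latent arguments, has $s>5D/4$ bounded derivatives, and increases at a rate bounded below in one latent sender trait and one latent receiver trait.

For $n$ nodes and average degree of order $d$, we determine the smallest detectable $L_2$ departure from the additive model. Put $\tau=4/(4s+D-4)$. If $d\ge n^\tau$, the minimax rate is $(nd)^{-2s/(4s+D)}$, as if the latent traits and the link were known. If $d$ is polynomially smaller than $n^\tau$, the rate is $(d\log n)^{-s/2}$ for $d\ge\log n$, and it becomes $(\log\log n/\log n)^s$ at bounded degree. These rates are sharp up to constants. Just below $n^\tau$, our bounds differ by a logarithmic factor. The test needs no special regressor and fits no node-specific parameter.

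## 1 Introduction

Directed networks record who names, follows or trades with whom. Nodes differ in how many links they send and receive, and similar nodes link more often. The usual model for these two features creates a link when the sum of a sender effect, a receiver effect and a linear index of covariates exceeds a random noise.

Graham (2017) and Yan et al. (2019) took the noise to be logistic, and Dzemski (2019) took it to be normal. For undirected networks, Toth (2017), Candelaria (2020) and Gao (2020) left its distribution unspecified. Qu, Chen, Yan and Chen (2024) did so for directed networks. Using a special regressor, they estimated homophily without incidental parameter bias, and they compared their fit with the logistic fit by a graphical method.

Once the noise distribution is free, the additive index carries the content of the model. It can fail if popular nodes care more about similarity, if both parties must agree to a link, or if the scale of the noise depends on the covariates. This raises the following question: *Can the semiparametric model itself be tested from one network, and how much power is lost to the unknown link and the $2n$ unknown degree parameters?*

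The difficulty is that a network with average degree $d$ reveals each degree parameter only to order $d^{-1/2}$. Fitted link probabilities inherit this relative error, which does not vanish when $d$ is bounded. We show that much smaller departures can be detected.

Our method has three steps. First, we describe each node by its expected degree toward a fixed set of reference nodes. This change of coordinates preserves additivity. Second, we turn observed degrees into almost unbiased proxies for trigonometric functions of the new coordinates. Third, we use one set of proxies to form residuals and an independent set as instruments, and we minimize the resulting quadratic statistic over all smooth additive models.

Existing specification tests for link formation have parametric null hypotheses. Dzemski (2019) and Pelican and Graham (2020) test probit and logit models with fixed effects. Ding (2026) tests parametric formation models through conditional subgraph probabilities. Hounyo, Lin and Song (2026) test parametric conditional means given observed covariates. When all regressors are observed, additive models with an unknown link or transformation were studied by Horowitz (2001) and Lewbel, Lu and Su (2015), and minimax testing rates are classical (Ingster and Suslina, 2003; Guerre and Lavergne, 2002). We know of no earlier test or minimax rate for the network model with an unknown link.

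Several of our tools are borrowed. Degrees were used as coordinates for latent traits by Bickel, Chen and Levina (2011) and Chan and Airoldi (2014). Fourier deconvolution and repeated measurements come from errors-in-variables regression (Hausman et al., 1991; Fan and Truong, 1993). Minimizing a quadratic statistic over a composite null follows Bull and Nickl (2013). The resolution $(d\log n)^{-1/2}$ appears for binomial mixtures in Vinayak et al. (2019). Our lower bounds use the double cancellation axiom of Luce and Tukey (1964) and a second moment argument familiar from block models (Mossel, Neeman and Sly, 2015).

Under the density, smoothness and monotonicity conditions of Section 3, our contributions are as follows.

1. We construct a test of the additive model with an unknown link that is consistent even at bounded degree.
2. We find its rate and prove matching lower bounds, apart from a logarithmic gap just below the critical degree $n^\tau$.
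3. We show that unknown degree parameters do not affect the rate above $n^\tau$, and cause a polynomial loss for every test when $d$ is polynomially smaller.
4. For $d$ polynomially larger than $n^\tau$, we give a conservative critical value based on the standard normal distribution.

The statistic involves a nonconvex minimization, and we make no claim about its computing time.

Section 2 describes the models, and Section 3 gives the hypotheses and the test. Section 4 states the main results, Section 5 gives applications, and Section 6 concludes. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the $L_2$ norm on the unit cube or on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$, with the uniform probability measure. The Sobolev norms with $s$ derivatives in $L_2$ and in $L_\infty$ are $\|\cdot\|_{s,2}$ and $\|\cdot\|_{s,\infty}$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. For $\omega\in\mathbb Z^D$, let $e_\omega(y)=\exp(\mathrm i\,\omega^\top y)$, and let $g_\omega$ be the Fourier coefficients of $g$.

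## 2 Semiparametric network formation models

Let $A=(A_{ij})$ be the adjacency matrix of a directed network on $n$ nodes without self-loops. We observe node attributes $W_i\in[0,1]^q$ and pair covariates $Z_{ij}\in[0,1]^p$. Either $p$ or $q$, or both, may be zero. The homophily covariates are $X_{ij}=x(W_i,W_j,Z_{ij})$ for a known map $x$. The model to be tested is

$$A_{ij}=\mathbb I(\alpha_i+\beta_j+X_{ij}^\top\gamma>\varepsilon_{ij}),\tag{2.1}$$

where the noises are independent of each other and of the indices, with a common unknown distribution.

We embed (2.1) in a nonseparable model. Node $i$ has a latent sender trait $U_i\in[0,1]$ and a latent receiver trait $V_i\in[0,1]$. Put

$$t_{ij}=(U_i,W_i,V_j,W_j,Z_{ij})\in\Omega=[0,1]^D,\qquad D=2+2q+p.$$

Given all traits and covariates, links are independent, with

$$\mathbb P(A_{ij}=1\mid\text{traits, covariates})=\rho\,G(t_{ij}),\qquad \rho=d/n,\quad 1\le d\le n.\tag{2.2}$$

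We call $G$ *additive* if

$$G(u,w,v,w',z)=F\{\alpha(u,w)+\beta(v,w')+x(w,w',z)^\top\gamma\}\tag{2.3}$$

for a nondecreasing $F$, measurable functions $\alpha,\beta$, and a vector $\gamma$. This is (2.1) with $\alpha_i=\alpha(U_i,W_i)$, $\beta_j=\beta(V_j,W_j)$, and $\mathbb P(\varepsilon_{ij}<y)=\rho F(y)$ on the range of the index. In particular, degree parameters may depend on the attributes that generate homophily.

## 3 Hypotheses and test

### 3.1 The testing problem

Fix an integer $s>5D/4$ and a constant $M$. We assume $\|x\|_{s,\infty}<\infty$.

**Condition (C1).** The vectors $(U_i,V_i,W_i)$ are i.i.d. The $Z_{ij}$ are i.i.d. and independent of them. Each of $(U_i,W_i)$, $(V_i,W_i)$ and $Z_{ij}$ has a density between $1/M$ and $M$ on its unit cube.

**Condition (C2).** We have $\|G\|_{s,\infty}\le M$, $\;1/M\le G\le1-1/M$, $\;\partial_uG\ge1/M$ and $\partial_vG\ge1/M$.

The densities are unknown and need not be continuous. Condition (C2) says that a larger trait makes every link more likely, as in the nonseparable model of Gao, Li and Xu (2023). It allows arbitrary smooth interactions that respect this ordering.

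The null hypothesis $H_0$ consists of the models that satisfy (C1), (C2) and the following condition.

**Condition (C3).** The function $G$ has the form (2.3), with $\|F\|_{s,\infty}$, $\|\alpha\|_{s,\infty}$, $\|\beta\|_{s,\infty}$ and $|\gamma|$ at most $M$. Here $F$ is defined on $\mathbb R$.

Let $\operatorname{dist}(G)$ be the $L_2(\Omega)$ distance from $G$ to the set of all additive functions, smooth or not. The alternative $H_1(r)$ consists of the models that satisfy (C1), (C2) and $\operatorname{dist}(G)\ge r$.

Fix $\nu\in(0,1/2)$. The *minimax separation* $r_n^*$ is the infimum of those $r$ for which some test has both error probabilities at most $\nu$, uniformly over $H_0$ and $H_1(r)$. Tests may depend on $s$, $M$ and $d$. An upper bound on $d$ of the correct order is enough, since a constant factor can be moved into $G$ by enlarging $M$.

### 3.2 Testing method

Take six disjoint sets of nodes $R_1,R_2,I,J,I',J'$, each of size $m=\lfloor n/6\rfloor$. Put $\lambda=m\rho$ and $N=m\lambda$, so that $\lambda\asymp d$ and $N\asymp nd$. For $l=1,2$, define the degrees toward the reference set $R_l$ by

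$$Y_i^l=\sum_{j\in R_l}A_{ij},\qquad \widetilde Y_j^l=\sum_{i\in R_l}A_{ij}.$$

For an integer $k$, let $\mathcal H$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies $|\omega|_\infty\le k$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

If $Y$ is Poisson with mean $\lambda a$, then $\mathbb E(1+\mathrm i\omega/\lambda)^Y=e^{\mathrm i\omega a}$. This suggests the functions

$$\chi_\omega(Y)=(1+\mathrm i\omega/\lambda)^Y\,\mathbb I\{Y\le4(\lambda+k)\},\qquad\omega\in\mathbb Z.$$

For $\omega=(\omega_u,\omega_w,\omega_v,\omega_{w'},\omega_z)\in\mathbb Z^D$ and $g\in\mathcal H$, define the proxies

$$\widehat e^{\,l}_{\omega,ij}=\chi_{\omega_u}(Y_i^l)\,\chi_{\omega_v}(\widetilde Y_j^l)\,e^{\mathrm i(\omega_w^\top W_i+\omega_{w'}^\top W_j+\omega_z^\top Z_{ij})},\qquad \widehat g^{\,l}_{ij}=\sum_\omega g_\omega\widehat e^{\,l}_{\omega,ij}.$$

The number $\widehat g^{\,l}_{ij}$ is real. The instrument $H_{ij}\in\mathcal H$ is defined by $\langle H_{ij},g\rangle=\widehat g^{\,1}_{ij}$ for all $g\in\mathcal H$.

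Fix an extension of $x$ to $\mathbb T$ with $s$ bounded derivatives. Let $\mathcal Q$ be the class of functions of the form (2.3) on $\mathbb T$, with $F$ and $\gamma$ as in (C3) and with periodic $\alpha,\beta$ satisfying $\|\alpha\|_{s,\infty},\|\beta\|_{s,\infty}\le M'$. The constant $M'$ depends only on $M,s,q$ and is specified in Section A.

For $Q\in\mathcal Q$, let $\widehat Q_{ij}$ be the proxy of $\Pi Q$ with $l=2$. Put

$$\widehat\mu(Q)=\frac1{m^2}\sum_{i\in I,\,j\in J}H_{ij}\Big(\frac{A_{ij}}\rho-\widehat Q_{ij}\Big),$$

and define $\widehat\mu'(Q)$ in the same way from $I'\times J'$. The test statistic is

$$\mathcal T=\inf_{Q\in\mathcal Q}\big\langle\widehat\mu(Q),\widehat\mu'(Q)\big\rangle .$$

The two reference sets make the errors in the instrument and in the residual conditionally independent. The two test blocks remove the variance term that a squared norm would contain.

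## 4 Theoretical results

Define

$$\tau=\frac4{4s+D-4},\qquad k_0=(nd)^{2/(4s+D)},\qquad \ell_n=\frac{\log n}{\log\big(1+\sqrt{(\log n)/d}\big)}.$$

Then $\tau<1$. Moreover, $\ell_n\asymp\sqrt{d\log n}$ for $d\ge\log n$, and $\ell_n\asymp\log n/\log\log n$ for bounded $d$.

**Theorem 1.** *Consider the hypotheses of Section 3.1, with an integer $s>5D/4$ and with $M$ larger than a constant depending on $s$. Fix $\delta\in(0,\tau)$. The following statements hold for large $n$, with constants that do not depend on $n$ or $d$.*

*(i) If $n^\tau\le d\le n$, then $r_n^*\asymp(nd)^{-2s/(4s+D)}$.*

*(ii) If $1\le d\le n^{\tau-\delta}$, then $r_n^*\asymp\ell_n^{-s}$.*

*(iii) If $n^{\tau-\delta}\le d\le n^\tau$, then $c(d\log n)^{-s/2}\le r_n^*\le Cd^{-s/2}$.*

*(iv) If all $U_i$ and $V_i$ are observed, the minimax separation is of order $(nd)^{-2s/(4s+D)}$ for every $1\le d\le n$.*

*The upper bounds in (i)–(iii) are attained by rejecting when $\mathcal T>Lk^{-2s}$ for a large constant $L$. The respective cutoffs are $k=\lfloor k_0\rfloor$, $k=\lfloor c\ell_n\rfloor$ with a small constant $c$, and $k=\lfloor\sqrt d\rfloor$.*

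In a dense network the rate is $n^{-4s/(4s+D)}$. It is far below the error $n^{-1/2}$ of an individual degree parameter, and its exponent approaches that of the parametric rate $1/n$ as $s$ grows. Comparing (ii) with (iv) shows that sparse networks have an incidental parameter problem that no test avoids. Each lower bound uses a single null model, so knowing its link would not help.

**Remark 1.** Some restriction like (C2) is necessary. Give each node independent hidden signs $\sigma_i,\sigma_i'$, and add $cd^{-1/2}\sigma_i\sigma_j'$ to an additive $G$. For small $c$, the calculation in (C.2) below shows that no test reliably detects this change. Hidden traits that leave expected degrees unchanged therefore cannot be detected at the rates of Theorem 1.

The threshold in Theorem 1 contains an unspecified constant. Above the critical degree it can be replaced by an explicit critical value. Put

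$$\widehat\sigma=\Big\|N^{-1}\sum_{i\in I,\,j\in J}A_{ij}\,H_{ij}\otimes H_{ij}\Big\|_{\rm HS},$$

and let $z_\nu$ be the upper $\nu$-quantile of the standard normal distribution.

**Theorem 2.** *Suppose that (C1) and (C2) hold, and that $n^{\tau+\delta}\le d\le n$ for some fixed $\delta>0$. Let $k=\lfloor\kappa_nk_0\rfloor$, where $\kappa_n\to\infty$ and $\kappa_n\le\log n$. Then*

$$\limsup_{n\to\infty}\ \sup_{H_0}\ \mathbb P(N\mathcal T>z_\nu\widehat\sigma)\le\nu .$$

*The power of this test tends to one uniformly over $H_1(r_n)$ whenever $r_n\big/\{\kappa_n^{D/4}(nd)^{-2s/(4s+D)}\}\to\infty$.*

The sequence $\kappa_n$ may grow arbitrarily slowly. The test can be conservative.

## 5 Applications

### 5.1 Testing a specified link

The same construction tests submodels of (2.1).

**Corollary 1.** *Restrict $(F,\gamma)$ to a prescribed set in Condition (C3), in the class $\mathcal Q$, and in the definition of $\operatorname{dist}$. Then the upper bounds of Theorem 1, and Theorem 2, remain true.*

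With $d=n$ and $F$ logistic, this gives a formal counterpart of the graphical check in Qu et al. (2024). Taking $\gamma=0$ tests whether degree heterogeneity alone, with an unknown link, explains the network.

### 5.2 Networks with bounded degree

**Corollary 2.** *Let $d\ge1$ be fixed, and choose $k$ as in Theorem 1(ii). The test that rejects when $\mathcal T>k^{-s}$ has size tending to zero. Its power tends to one against every fixed model that satisfies (C1), (C2) and $\operatorname{dist}(G)>0$.*

Additivity in the degree parameters is thus testable even when each node has only a bounded expected number of links.

## 6 Conclusions

Within smooth monotone formation models, the additive specification with an unknown noise distribution can be checked from one network, from bounded degree to the dense case. The exponent $\tau$ separates networks in which latent degree heterogeneity does not affect the testing rate from those in which it determines the rate.

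Some problems remain open. One is the logarithmic gap in Theorem 1(iii). Others are adaptation to unknown smoothness, nonsmooth covariate maps such as $|W_i-W_j|$, and a provably fast algorithm for computing $\mathcal T$.

---

# Supplementary Material

Section A proves the upper bounds and the corollaries. Section B proves Theorem 2, and Section C proves the lower bounds. The constants $c,C>0$ may change from line to line. They do not depend on $n$, $d$, $k$ or the particular model.

We use four standard facts.

- **Extension.** A bounded Lipschitz domain has a linear extension operator that is bounded on $L_2$ and on every Sobolev space used here. Its norms depend only on the order and on the Lipschitz character of the domain (Stein, 1970, Chapter VI). After a smooth cutoff, this gives extensions from subdomains of the cube to the torus.
- **Interpolation.** On $\Omega$, $\|f\|_{1,2}\le C\|f\|^{1-1/s}\|f\|_{s,2}^{1/s}$.
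- **Entropy.** A $\|\cdot\|_{s,\infty}$-ball of functions on a $j$-dimensional box has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-j/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **Jackson's theorem.** An even, periodic, 1-Lipschitz function is within $C/j$ of an even trigonometric polynomial of degree $j$, uniformly.

## A Proofs of the upper bounds

Put $B=(1+k/\lambda)^k$. We write $a\lesssim b$ for $a\le CB^Cb$. Assume

$$k\to\infty,\qquad k\le k_0\log n,\qquad B\le n^{c_*},\tag{A.1}$$

where $c_*$ is a small constant. Since $k_0\le n^{4/(4s+D)}$ and $s>5D/4$, we can choose $c_*$ so that

$$B^Ck^{3D/2}/m\to0,\qquad k^s(\log n)/m\to0\tag{A.2}$$

for each of the finitely many exponents $C$ that occur below. We also use $N\ge cm$, $\;1+q\le D/2$, and $2+D/2\le\min(s,3D/2)$. The last inequality holds because $D\ge2$ and $s$ is an integer.

We condition throughout on the traits and attributes of the nodes in $R_1\cup R_2$. All bounds, including $O_p$ and $o_p$ terms, are uniform in these values and in the model.

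For $j\in R_l$, let $G_j(u,w)=\mathbb E_ZG(u,w,V_j,W_j,Z)$, and put $a_l=m^{-1}\sum_{j\in R_l}G_j$. Given $(U_i,W_i)=(u,w)$, the degree $Y_i^l$ is a sum of independent Bernoulli variables with means $\rho G_j(u,w)$. Its mean is $\lambda a_l(u,w)$. Define $b_l(v,w')$ in the same way for in-degrees, and put

$$\Phi_l(u,w,v,w',z)=(a_l(u,w),\,w,\,b_l(v,w'),\,w',\,z).$$

By (C2), $\Phi_l$ is a bi-Lipschitz map of $\Omega$ into $\Omega$. It and its inverse have $s$ uniformly bounded derivatives.

Two consequences will be used. First, $Q\circ\Phi_2$ is additive for every $Q\in\mathcal Q$. Second, under $H_0$,

$$G=Q_0\circ\Phi_2\quad\text{for some }Q_0\in\mathcal Q.\tag{A.3}$$

To see (A.3), express $\alpha$ as a function of $(a_2(u,w),w)$. Its domain lies between two Lipschitz graphs over $[0,1]^q$ that are at least $1/M$ apart. It therefore has a periodic extension whose norm is at most a constant $M'$ depending only on $M,s,q$. The same applies to $\beta$. This defines $M'$.

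Call $(U_i,W_i,Y_i^1,Y_i^2)$ the *record* of sender $i$, and define receiver records analogously. All records are independent, and they are identically distributed among senders and among receivers. Given $t_{ij}$, the four degrees attached to the pair $(i,j)$ are independent. We often omit the subscript $ij$.

### A.1 Preliminary lemmas

**Lemma 1.** *Suppose that (C1), (C2) and (A.1) hold. For $|\omega|_\infty\le k$, $g\in\mathcal H$ and $l=1,2$:*

*(a) $|\widehat e^{\,l}_\omega|\lesssim1$.*

*(b) $|\mathbb E(\widehat e^{\,l}_\omega\mid t)-e_\omega(\Phi_l(t))|\le C(|\omega|^2/m+e^{-\lambda-k})$.*

*(c) $\mathbb E\{|\widehat e^{\,l}_\omega-e_\omega(\Phi_l(t))|^2\mid t\}\lesssim(1+|\omega|^2)/\lambda$.*

*(d) $\mathbb E(\widehat g^{\,l})^2\lesssim\|g\|^2$. Conditionally on either one of the two records, the second moment of $\widehat g^{\,l}$ is $\lesssim k^{1+q}\|g\|^2$.*

*Proof.* (a) Treating $k\le\lambda$ and $k>\lambda$ separately gives

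$$2(\lambda+k)\log(1+k^2/\lambda^2)\le8k\log(1+k/\lambda).$$

Hence $|\chi_\omega|\le B^8$.

(b) For real $y$ we have $|\log(1+\mathrm iy)-\mathrm iy|\le y^2/2$. For a scalar frequency $\omega$, it follows that

$$\mathbb E\{(1+\mathrm i\omega/\lambda)^Y\mid t\}=\prod_{j\in R_l}(1+\mathrm i\omega G_j/m)=\exp\{\mathrm i\omega a_l+O(\omega^2/m)\}.$$

Since $\mathbb E(y^Y\mid t)\le e^{\lambda y}$ for $y\ge1$, the truncation changes this expectation by at most

$$e^{-4(\lambda+k)}\,\mathbb E\big[\{e(1+k/\lambda)\}^Y\mid t\big]\le e^{-(4-e)(\lambda+k)}\le e^{-\lambda-k}.$$

Multiply the sender and receiver factors, and use $k^2/m\to0$.

(c) The same product formula gives $\mathbb E(|\widehat e^{\,l}_\omega|^2\mid t)\le e^{|\omega|^2/\lambda}$. So the mean squared error is at most $e^{|\omega|^2/\lambda}-1$ plus twice the bound in (b). This proves (c) when $|\omega|^2\le\lambda$. Otherwise (c) follows from (a).

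(d) We first bound the point probabilities of $Y=Y_i^l$. Given $(U_i,W_i)=(u,w)$,

$$\partial_u\mathbb P(Y>r)=\sum_{j\in R_l}\rho\,\partial_uG_j\,\mathbb P(Y-A_{ij}=r)\ge\frac\rho M(m-r)\,\mathbb P(Y=r).$$

In the same way, $\partial_u\mathbb P(Y\ge r)\ge(\rho/M)\,r\,\mathbb P(Y=r)$. Add the two inequalities and integrate over $u$. By (C1),

$$\mathbb P(Y=r\mid W_i)\le C/\lambda.\tag{A.4}$$

We claim that, for complex coefficients $f_\omega$,

$$\mathbb E\Big\{\Big|\sum_{|\omega|\le k}f_\omega\chi_\omega(Y)\Big|^2\,\Big|\,W_i\Big\}\lesssim\sum_\omega|f_\omega|^2.\tag{A.5}$$

If $k>\lambda$, then $B\ge2^k$, and (A.5) follows from (a) and the Cauchy–Schwarz inequality.

Let $k\le\lambda$, and put $y=Y/\lambda$. Only values $y\le8$ contribute. For a univariate trigonometric polynomial $f$ of degree $k$, (A.4) and $\|f'\|\le k\|f\|$ give

$$\mathbb E\{|f(y)|^2\mathbb I(y\le8)\mid W_i\}\le C\int_0^9\big(|f|^2+2|f||f'|/\lambda\big)\le C\|f\|^2.$$

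Now $(1+\mathrm i\omega/\lambda)^Y=e^{\mathrm i\omega y}e^{y\psi(\omega)}$, where $|\psi(\omega)|\le k^2/(2\lambda)\le\log B$. Expand $e^{y\psi(\omega)}$ in powers of $y$, apply the last display to each term, and sum by Minkowski's inequality. This costs a factor $B^8$ in the norm and proves (A.5).

Apply (A.5) to the sender and then to the receiver. Parseval's identity and (C1) handle $(W_i,W_j,Z_{ij})$, which gives the first bound in (d). Given one record, $\widehat g^{\,l}$ is the proxy of a polynomial in the remaining variables. By (a) and the Cauchy–Schwarz inequality, its squared coefficient norm is $\lesssim k^{1+q}\|g\|^2$. The same argument then gives the second bound. ∎

For a function $h$ of the two records and $Z_{ij}$, define

$$\eta(h)=m^{-2}\sum_{I\times J}H_{ij}h_{ij}-\mathbb E(Hh).$$

Complex $h$ are handled through their real and imaginary parts.

**Lemma 2.** *Under the conditions of Lemma 1, $\;\mathbb E\|\eta(h)\|^2\lesssim(k^{D/2}/m)\,\mathbb E|h|^2$.*

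*Proof.* Expand the square. Pairs with no common node are independent. Distinct pairs with a common sender contribute at most $m^{-1}\mathbb E\|\mathbb E(Hh\mid\text{sender})\|^2$. By Lemma 1(d),

$$\|\mathbb E(Hh\mid\text{sender})\|^2=\sup_{\|g\|=1}|\mathbb E(\widehat g^{\,1}h\mid\text{sender})|^2\lesssim k^{1+q}\,\mathbb E(|h|^2\mid\text{sender}).$$

Pairs with a common receiver are treated in the same way. Since $\|H\|^2\lesssim k^D$, identical pairs contribute $\lesssim k^Dm^{-2}\mathbb E|h|^2$. Finally, $k^{D/2}\le m$ for large $n$. ∎

For $Q\in\mathcal Q$, put

$$\Delta_Q=G-(\Pi Q)\circ\Phi_2,\qquad h_Q=\widehat Q-(\Pi Q)\circ\Phi_2,\qquad\mu(Q)=\mathbb E\widehat\mu(Q).$$

We have $\|Q\|_{s,2}\le C$, so $\|Q-\Pi Q\|\le Ck^{-s}$ and $\|\Delta_Q\|_{s,2}\le C$. Consequently,

$$\|\Delta_Q\|\ge\operatorname{dist}(G)-Ck^{-s},\qquad\text{and under }H_0,\quad\|\Delta_{Q_0}\|\le Ck^{-s}.\tag{A.6}$$

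The next lemma shows that the instruments retain the signal, although the densities are rough and the range of $\Phi_1$ is unknown.

**Lemma 3.** *Under the conditions of Lemma 1, for large $n$ and all $Q,\widetilde Q\in\mathcal Q$,*

$$c\|\Delta_Q\|-Ck^{-s}\le\|\mu(Q)\|\le C(\|\Delta_Q\|+k^{-s}),\qquad\|\mu(Q)-\mu(\widetilde Q)\|\le C\|Q-\widetilde Q\|.$$

*Proof.* Write $\bar g^{\,l}=\mathbb E(\widehat g^{\,l}\mid t)$ and $\bar h_Q=\mathbb E(h_Q\mid t)$. The proxies from the two reference sets are independent given $t$, so

$$\langle g,\mu(Q)\rangle=\mathbb E\{\bar g^{\,1}(\Delta_Q-\bar h_Q)\}.\tag{A.7}$$

By Lemma 1(b), the Cauchy–Schwarz inequality and (A.2),

$$\sup|\bar g^{\,l}-g\circ\Phi_l|\le Ck^{D/2}(k^2/m+e^{-k})\|g\|=o(1)\|g\|.$$

Since $s\ge2+D/2$, the same tools give

$$\sup|\bar h_Q|\le C\big(\sqrt{\log k}/m+e^{-k}\big)\le Ck^{-s}.$$

In particular, $\|\bar g^{\,l}\|\le C\|g\|$. The two upper bounds now follow from (A.7).

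For the lower bound, write $\Delta=\Delta_Q$. We may assume $\|\Delta\|\ge(L/k)^s$ for a large constant $L$. Interpolation then gives $\|\Delta\|_{1,2}\le C(k/L)\|\Delta\|$.

Let $f$ equal $\Delta\circ\Phi_1^{-1}$ on $\Phi_1(\Omega)$ and zero elsewhere on $\mathbb T$. Put $b=\sqrt L/k$. Let $\phi:\Omega\to[0,1]$ be a cutoff that vanishes on $\partial\Omega$, equals one at distance at least $b$ from $\partial\Omega$, and has gradient at most $1/b$.

On any slice of $\Omega$ parallel to a face, the integral of $\Delta^2$ is at most $\|\Delta\|^2+2\|\Delta\|\|\nabla\Delta\|$. Hence

$$\|(1-\phi)\Delta\|^2\le Cb\|\Delta\|\|\Delta\|_{1,2}\le CL^{-1/2}\|\Delta\|^2.$$

The extension of $(\phi\Delta)\circ\Phi_1^{-1}$ by zero has a gradient of norm at most $C(\|\Delta\|_{1,2}+\|\Delta\|/b)\le CkL^{-1/2}\|\Delta\|$. Its distance to $\mathcal H$ is at most $1/k$ times this norm. Therefore

$$\|f-\Pi f\|\le CL^{-1/4}\|\Delta\|.$$

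Take $g=\Pi f$. Then $\|g\|\le C\|\Delta\|$ and $\|\bar g^{\,1}-\Delta\|\le\{CL^{-1/4}+o(1)\}\|\Delta\|$. The density of $t$ is bounded above and below. So for large $L$, (A.7) gives $\langle g,\mu(Q)\rangle\ge c\|\Delta\|^2$. Dividing by $\|g\|$ completes the proof. ∎

Let $C_1$ be a sufficiently large constant, and put

$$\Gamma=k^{-s}+B^{C_1}(k^{D/2}/N)^{1/2}.$$

**Lemma 4.** *Under the conditions of Lemma 1, $\;\mathcal T\ge c\operatorname{dist}(G)^2-O_p(\Gamma^2)$. Under $H_0$, $\;\mathcal T\le O_p(\Gamma^2)$.*

*Proof.* We have

$$\widehat\mu(Q)=\mu(Q)+\eta(\Delta_Q)-\eta(h_Q)+\xi,\qquad\xi=N^{-1}\sum_{I\times J}H_{ij}\{A_{ij}-\rho G(t_{ij})\}.$$

Primes denote the independent copies formed from $I'\times J'$. Put $S_Q=\|\mu(Q)\|+\Gamma$. By Lemma 3, $\|\Delta_Q\|+k^{-s}\le CS_Q$. We show that, uniformly in $Q$,

$$\langle\widehat\mu(Q),\widehat\mu'(Q)\rangle=\|\mu(Q)\|^2+o_p(S_Q^2)+O_p(\Gamma S_Q).\tag{A.8}$$

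*Step 1: the terms $\eta$.* Extend $\Delta_Q$ to $\mathbb T$. The Fourier coefficients of the extension satisfy $\sum_\omega(1+|\omega|/k)^{2s}|(\Delta_Q)_\omega|^2\le CS_Q^2$. By linearity and the Cauchy–Schwarz inequality,

$$\|\eta(\Delta_Q)\|^2\le CS_Q^2\sum_{\omega\in\mathbb Z^D}(1+|\omega|/k)^{-2s}\|\eta(e_\omega)\|^2.\tag{A.9}$$

The sum does not depend on $Q$. By Lemma 2 its mean is $\lesssim k^{3D/2}/m$. Thus $\|\eta(\Delta_Q)\|=o_p(S_Q)$.

Similarly, with $h_\omega=\widehat e^{\,2}_\omega-e_\omega\circ\Phi_2$,

$$\|\eta(h_Q)\|^2\le C\sum_{|\omega|_\infty\le k}(1+|\omega|)^{-2s}\|\eta(h_\omega)\|^2.\tag{A.10}$$

By Lemmas 1(c) and 2, and since $2s-2>D$, the mean of this sum is $\lesssim k^{D/2}/N$. Thus $\|\eta(h_Q)\|=O_p(\Gamma)$.

*Step 2: products with the independent edge noise.* Lemma 1(d) gives

$$\mathbb E\langle g,\xi'\rangle^2\lesssim\|g\|^2/N.\tag{A.11}$$

Hence $\mathbb E\langle\xi,\xi'\rangle^2\lesssim k^D/N^2$, and $\langle\xi,\xi'\rangle=O_p(\Gamma^2)$. Inequalities (A.9) and (A.10) also hold with $|\langle\eta(\cdot),\xi'\rangle|$ in place of $\|\eta(\cdot)\|$. By independence and (A.11),

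$$\langle\eta(\Delta_Q)-\eta(h_Q),\xi'\rangle=O_p(\Gamma S_Q).$$

*Step 3: the term $\langle\mu(Q),\xi\rangle$.* Apply Lemma 2 with $h=\widehat g^{\,1}$, and sum over an orthonormal basis of $\mathcal H$. This gives

$$\mathbb E\Big\|m^{-2}\sum H_{ij}\otimes H_{ij}-\mathbb E(H\otimes H)\Big\|_{\rm HS}^2\lesssim k^{3D/2}/m.\tag{A.12}$$

So with probability tending to one, $m^{-2}\sum\langle H_{ij},g\rangle^2\lesssim\|g\|^2$ for all $g\in\mathcal H$.

Condition on records and covariates for which this holds. Then $\langle g,\xi\rangle$ is a sum of independent centered variables. Its variance is $\lesssim\|g\|^2/N$, and each term is $\lesssim k^{D/2}\|g\|/N$ in absolute value. Since $k^{3D/2}\le CN$, Bernstein's inequality yields

$$\mathbb P\{|\langle g,\xi\rangle|>Cy\Gamma\|g\|\}\le2\exp(-yk^{D/2}),\qquad y\ge1.\tag{A.13}$$

Members of $\mathcal Q$ are built from smooth functions of at most $1+q$ variables. By the entropy bound and Lemma 3, the set $\{\mu(Q):Q\in\mathcal Q\}$ has a $2^{-j}k^{-s}$-net of log-cardinality at most

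$$C(2^jk^s)^{(1+q)/s}\le C2^{j/2}k^{D/2}.$$

Write $\mu(Q)$ as its approximation at level $j=0$ plus the increments between successive levels. Apply (A.13) at level $j$ with $y=L2^{j/2}$, and take a union bound. Outside an event whose probability tends to zero as $L\to\infty$,

$$|\langle\mu(Q),\xi\rangle|\le CL\Gamma\Big(\|\mu(Q)\|+k^{-s}\sum_{j\ge0}2^{-j/2}\Big)\le CL\Gamma S_Q\quad\text{for all }Q.$$

Steps 1–3, and their versions with the two blocks exchanged, prove (A.8). It follows that, uniformly in $Q$,

$$\tfrac12\|\mu(Q)\|^2-O_p(\Gamma^2)\le\langle\widehat\mu(Q),\widehat\mu'(Q)\rangle\le2\|\mu(Q)\|^2+O_p(\Gamma^2).$$

Lemma 3 and (A.6) finish the proof. ∎

### A.2 Proof of the upper bounds in Theorem 1

By Lemma 4, it suffices to check (A.1) and $\Gamma\le Ck^{-s}$. The test then has both errors at most $\nu$ at separation $Ck^{-s}$. Note that $k_0^{2s+D/2}=nd$, and that $k_0^2\le d$ exactly when $d\ge n^\tau$.

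In cases (i) and (iii), $k=\lfloor\min(k_0,\sqrt d)\rfloor$. Then $\log B\le k^2/\lambda\le C$ and $k^{D/2}/N\le Ck^{-2s}$, as required.

In case (ii), put $y=\sqrt{(\log n)/d}$ and $k=\lfloor c_0\ell_n\rfloor$, with $c_0\le1$. The inequality $\log(1+y)\ge y/(1+y)$ gives

$$\ell_n\le dy(1+y)=\sqrt{d\log n}+\log n.$$

Hence $\log(1+k/\lambda)\le C\log(1+y)$, and $B\le n^{Cc_0}$. Since $1/\tau=s+D/4-1$,

$$k^{2s+D/2}/N\le C(\log n)^C\,d^{1/\tau}/n\le C(\log n)^Cn^{-\delta/\tau}.$$

Also $\ell_n\to\infty$ uniformly in $d\ge1$. Both requirements therefore hold when $c_0$ is small.

In case (iv), replace every proxy by $e_\omega(t_{ij})$ and take $k=\lfloor k_0\rfloor$. Lemma 1 then holds with $\Phi_l$ the identity and with $B$ replaced by 1. The remaining arguments are unchanged. ∎

### A.3 Proofs of Corollaries 1 and 2

The change of coordinates $\Phi_2$ does not alter $(F,\gamma)$. So (A.3) and (A.6) hold for the restricted classes, and the entropy bound still applies. Sections A and B use nothing else about the restriction, which proves Corollary 1.

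Corollary 2 follows from Lemma 4, because $\Gamma^2\le Ck^{-2s}=o(k^{-s})$ and $k^{-s}\to0$. ∎

## B Proof of Theorem 2

Here $k^2/d\to0$, so $B=O(1)$ and (A.1) holds. Moreover,

$$k^{-s}=o(\Gamma),\qquad\Gamma^2\asymp k^{D/2}/N\asymp\kappa_n^{D/2}k_0^{-2s}.$$

*Reduction to the edge noise.* Under $H_0$, write $\widehat\mu(Q_0)=\xi-\eta(h_{Q_0})+f$, where $f=\mu(Q_0)+\eta(\Delta_{Q_0})$. By (A.6) and Lemmas 2 and 3, $\mathbb E\|f\|^2\le Ck^{-2s}$.

Lemma 1(c) gives $\mathbb E(h_{Q_0}^2\mid t)\le C/\lambda$. Conditional independence of the two sets of proxies then gives

$$\mathbb E\langle g,\eta(h_{Q_0})\rangle^2\le\frac2m\,\mathbb E\{(\widehat g^{\,1})^2h_{Q_0}^2\}\le C\|g\|^2/N.$$

Also $\mathbb E\|\eta(h_{Q_0})\|^2\le C\Gamma^2$.

Expand $\langle\widehat\mu(Q_0),\widehat\mu'(Q_0)\rangle$. The term $\langle f,f'\rangle$ is $O_p(k^{-2s})$. By the last display and (A.11), every other term except $\langle\xi,\xi'\rangle$ is $O_p(\Gamma/\sqrt N)$. Hence

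$$N\mathcal T\le N\langle\xi,\xi'\rangle+o_p(k^{D/2}).\tag{B.1}$$

*Normal limit.* Given records and covariates, $\sqrt N\xi$ has covariance operator

$$\Sigma=m^{-2}\sum G(t_{ij})\{1-\rho G(t_{ij})\}\,H_{ij}\otimes H_{ij}.$$

Let $\bar\Sigma=\mathbb E\Sigma$. As in (A.12), $\|\Sigma-\bar\Sigma\|_{\rm HS}=o_p(1)$, and the same holds for $\Sigma'$.

The operator norm of $\bar\Sigma$ is bounded, by Lemma 1(d). When neither degree is truncated, $\|H\|^2\ge(2k+1)^D$. By Markov's inequality this event has probability at least $9/16$, so $\operatorname{tr}\bar\Sigma\ge ck^D$. Therefore $\sigma^2:=\|\bar\Sigma\|_{\rm HS}^2\asymp k^D$.

Put $g=\sqrt N\xi'$. Conditionally, $g$ is a sum of independent centered vectors of norm at most $Ck^{D/2}/\sqrt N$. The quadratic form $\langle g,\Sigma g\rangle$ has conditional mean $\operatorname{tr}(\Sigma\Sigma')=\sigma^2\{1+o_p(1)\}$. Its conditional variance is $O_p(k^D+k^{2D}/N)=o_p(\sigma^4)$.

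Now condition on $g$ as well. Then $N\langle\xi,\xi'\rangle$ is a sum of independent centered variables, with total variance $\langle g,\Sigma g\rangle=\sigma^2\{1+o_p(1)\}$. The terms are bounded by $O_p(k^D/\sqrt N)=o_p(\sigma)$. By the Berry–Esseen theorem, $N\langle\xi,\xi'\rangle/\sigma$ converges to the standard normal law, uniformly over the models.

*The critical value.* The operator that defines $\widehat\sigma$ has mean $\Sigma^+=\mathbb E(G\,H\otimes H)$, and $\Sigma^+\succeq\bar\Sigma\succeq0$. Its expected squared Hilbert–Schmidt deviation from $\Sigma^+$ is at most $Ck^{2D}/N+o(1)=o(k^D)$. So under either hypothesis, with probability tending to one,

$$\{1-o(1)\}\sigma\le\widehat\sigma\le Ck^{D/2}.$$

Since $z_\nu>0$, the statement on the level follows from (B.1). The statement on power follows from Lemma 4, because $z_\nu\widehat\sigma/N=O_p(\Gamma^2)$. ∎

## C Proofs of the lower bounds

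Take $U_i,V_i,W_i$ mutually independent, with uniform attributes and covariates. The null function is

$$G_0=\tfrac14+\tfrac18(u+v).$$

It satisfies (C2) and (C3) when $M$ is large. The alternatives have the form $G_0+\epsilon g$, where $\epsilon=c_1k^{-s}$ and the derivatives of $g$ of order $j\le s$ are bounded by $Ck^j$. They satisfy (C2) when $c_1$ is small.

We use the following standard bound. Suppose independent Bernoulli probabilities $p_e$ are perturbed by random amounts $\delta_e$, and let $(\widetilde\delta_e)$ be an independent copy of $(\delta_e)$. The $\chi^2$ divergence of the mixture from the unperturbed law satisfies

$$1+\chi^2=\mathbb E\prod_e\Big\{1+\frac{\delta_e\widetilde\delta_e}{p_e(1-p_e)}\Big\}\le\mathbb E\exp\sum_e\frac{\delta_e\widetilde\delta_e}{p_e(1-p_e)}.\tag{C.1}$$

### C.1 Distance from the additive class

Draw $u_1,u_2,u_3$ uniformly from $[1/4,1/2]$, $y$ uniformly from $[1/8,1/4]$, and $(w,w',z)$ uniformly from its cube, all independently. Put $v_l=u_l+y$, with indices modulo 3. We suppress $(w,w',z)$, which is common to all points. For $b>0$, let $\pi_b(g)$ be the probability that

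$$g(u_l,v_{l+1})-g(u_{l+1},v_l)\ge b\qquad\text{for }l=1,2,3.$$

**Lemma 5.** *We have $\operatorname{dist}(G_0+\epsilon g)\ge\epsilon\,b\,\pi_b(g)/96$.*

*Proof.* Let $Q$ be additive. The three differences between its indices at $(u_l,v_{l+1})$ and at $(u_{l+1},v_l)$ sum to zero. Its link is nondecreasing, so $Q(u_l,v_{l+1})\le Q(u_{l+1},v_l)$ for at least one $l$.

The function $G_0$ takes the same value at these two points. On the event that defines $\pi_b(g)$, the values of $|G_0+\epsilon g-Q|$ at the six points therefore sum to at least $\epsilon b$. Each point has density at most 16 on $\Omega$. Take expectations, and bound the $L_1$ norm by the $L_2$ norm. ∎

### C.2 The lower bounds in Theorem 1(i) and (iv)

Let the traits be uniform, and reveal them to the statistician. Put $k=\lceil k_0\rceil$, and divide $\Omega$ into $k^D$ equal cells. Take a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on $[1/4,3/4]^D$. Let $g$ be the sum of its rescaled copies on the cells, with independent random signs.

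Let $N_{\mathsf c}$ be the number of pairs with $t_{ij}$ in the cell $\mathsf c$. Given the design, (C.1) yields

$$1+\chi^2\le\prod_{\mathsf c}\cosh(C\rho\epsilon^2N_{\mathsf c})\le\exp\Big(C\rho^2\epsilon^4\sum_{\mathsf c}N_{\mathsf c}^2\Big).$$

Since $k^D\le n$ for large $n$, we have $\mathbb E\sum N_{\mathsf c}^2\le n^4k^{-D}+Cn^3\le Cn^4k^{-D}$. The exponent thus has mean at most $C(nd)^2\epsilon^4k^{-D}\le Cc_1^4$. Using $\min(1,e^a-1)\le2a$ for $a\ge0$, we find that the total variation distance between the mixture and the null is at most $Cc_1^2$.

It remains to check the separation. As $k\to\infty$, the six points of Section C.1 lie in distinct cells with probability tending to one. The fractional parts of $ku_1,ku_2,ku_3,ky$ become independent and uniform. So with probability bounded below, all six points lie where the bumps equal one. Their signs then have the required pattern with probability $2^{-6}$. Hence the mean of $\pi_2(g)$ over the signs is at least $c$.

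The variance of $\pi_2(g)$ over the signs is at most the probability that two independent configurations share a cell, which is $O(1/k)$. By Lemma 5, the prior gives mass $1-o(1)$ to $H_1(c\epsilon)$.

The two maximal error probabilities of any test therefore sum to at least $1-Cc_1^2-o(1)$. This exceeds $2\nu$ when $c_1$ is small. ∎

### C.3 The lower bounds in Theorem 1(ii) and (iii)

We prove $r_n^*\ge c\ell_n^{-s}$ for every $1\le d\le n$. The alternative oscillates so quickly in each trait that its signs behave like hidden independent labels.

*Construction.* Let $k=\lceil C_2\ell_n\rceil$, with $C_2$ large. Choose a smooth even function $\zeta:\mathbb R\to[-1,1]$ that satisfies $\zeta(y+\pi)=-\zeta(y)$, vanishes on $[-\pi/8,\pi/8]$, and equals one on some interval. Write $u=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$, and put

$$\varphi(u)=\sin^{2s}(\theta)\,\zeta(k\theta),\qquad G_1=G_0+\epsilon\varphi(u)\varphi(v).$$

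Each application of $d/du=-(2/\sin\theta)\,d/d\theta$ lowers the power of $\sin\theta$ by at most two and introduces at most one factor $k$. Hence $|\varphi^{(j)}|\le Ck^j$ for $j\le s$.

By Jackson's theorem, there is an even trigonometric polynomial $\varpi$ of degree at most $k/4$ with

$$|\sin\theta|\le\varpi(\theta)\le|\sin\theta|+C/k.$$

Under both hypotheses, let $U_i$ and $V_i$ have density proportional to $\varpi(\theta)/\sin\theta$ where $\zeta(k\theta)\ne0$, and to one elsewhere. Where $\zeta(k\theta)\ne0$ we have $\sin\theta\ge c/k$. The density thus lies between two absolute constants, and (C1) holds.

*Step 1: separation.* Fix $y\in[1/8,1/4]$. Since $\theta'(u)=-\{u(1-u)\}^{-1/2}$, every nontrivial integer combination of $\theta(u)$ and $\theta(u+y)$ is a nonconstant analytic function of $u$ on $[1/4,1/2]$. For uniform $u$, such a function has an absolutely continuous law. By the Riemann–Lebesgue lemma, the pair $(k\theta(u),k\theta(u+y))$ becomes uniform modulo $2\pi$.

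The function $\zeta$ takes each of the values $0,1,-1$ on an interval. So with probability bounded below, the pairs $(\zeta(k\theta(u_l)),\zeta(k\theta(v_l)))$ for $l=1,2,3$ equal $(1,0)$, $(0,1)$ and $(-1,-1)$. We have $\sin^2\theta\ge3/4$ for $u\in[1/4,3/4]$. On that event, therefore,

$$\varphi(u_l)\varphi(v_{l+1})-\varphi(u_{l+1})\varphi(v_l)\ge(3/4)^{2s},\qquad l=1,2,3.$$

Lemma 5 gives $\operatorname{dist}(G_1)\ge c\epsilon$.

*Step 2: inserting independent signs.* We show that replacing each $\varphi(U_i)$ by $\sigma_i\varphi(U_i)$, with independent uniform signs $\sigma_i$, changes the law of the data by $o(1)$ in total variation.

Condition on all receiver traits. The rows of $A$ are then independent. Fix a row $i$. For $a\in[-1,1]$, let $P(\theta,a)$ be the probability vector on $\{0,1\}^{n-1}$ of independent links with means

$$p_j(\theta,a)=\rho\{G_0(u,V_j)+\epsilon\,a\sin^{2s}(\theta)\,\varphi(V_j)\}.$$

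Put $\Psi(\theta,y)=P(\theta,\zeta(y))-P(\theta,-\zeta(y))$. This vector vanishes when $\zeta(y)=0$. By the choice of the density and by evenness, the difference between the two laws of the row is a bounded multiple of

$$\int_{-\pi}^\pi\Psi(\theta,k\theta)\,\varpi(\theta)\,d\theta .$$

Expand $\Psi(\theta,y)=\sum_l\Psi_l(y)e^{\mathrm il\theta}$. Since $\Psi_l(y+\pi)=-\Psi_l(y)$, all frequencies of $\Psi_l(k\theta)$ are odd multiples of $k$. The polynomial $\varpi$ has degree at most $k/4$. So every term with $|l|\le k/2$ integrates to zero.

We bound the other terms by shifting the contour. Each $p_j/\rho$ is a trigonometric polynomial in $\theta$ of degree at most $2s$, with bounded coefficients. Hence, for $h>0$,

$$|p_j(\theta\pm\mathrm ih,a)-p_j(\theta,a)|\le C\rho(e^{2sh}-1).$$

For real $b>0$ and complex $z$, we have $|b+z|\le b+\operatorname{Re}z+|z|^2/(2b)$. Apply this to $p_j$ and to $1-p_j$, whose values at real $\theta$ are at least $\rho/8$ and $3/8$. The linear terms cancel. At the shifted argument we obtain

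$$\|P(\theta\pm\mathrm ih,a)\|_{\ell_1}=\prod_j(|p_j|+|1-p_j|)\le\exp\{Cd(e^{2sh}-1)^2\}.$$

Choose $h=(2s)^{-1}\log(1+\sqrt{(\log n)/d})=(\log n)/(2s\ell_n)$. The right side is then $n^C$, so $\|\Psi_l(y)\|_{\ell_1}\le2n^Ce^{-|l|h}$. Summing over $|l|>k/2$, the total variation distance for one row is at most

$$Cn^C(1+1/h)e^{-kh/2}\le n^{-2}$$

when $C_2$ is large. Summing over rows gives at most $1/n$.

Next, condition on all $(U_i,\sigma_i)$ and repeat the argument for the columns. It follows that the law of the data under $G_1$ is within $2/n$ of the law with link probabilities

$$\rho\{G_0(U_i,V_j)+\epsilon\,\sigma_i\sigma_j'\varphi(U_i)\varphi(V_j)\},$$

where all signs are independent of each other and of the traits.

*Step 3: the signs cannot be detected.* Condition on all traits, and apply (C.1) to the last model. The exponent is $\sum_{i\ne j}b_{ij}\upsilon_i\upsilon_j'$, where $\upsilon_i,\upsilon_j'$ are independent uniform signs and $0\le b_{ij}\le b:=C\rho\epsilon^2$.

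Every monomial in the signs has nonnegative mean. So the expectation does not decrease when all coefficients, including those with $i=j$, are raised to $b$. If $bn<1$, the sub-Gaussian bound for sums of signs gives

$$1+\chi^2\le\mathbb E\exp\Big(b\sum_i\upsilon_i\sum_j\upsilon_j'\Big)\le\mathbb E\exp\Big\{\frac{b^2n}2\Big(\sum_i\upsilon_i\Big)^2\Big\}\le(1-b^2n^2)^{-1/2}.\tag{C.2}$$

Here $bn=Cd\epsilon^2\to0$, because $\ell_n\ge\sqrt{d\log n}$.

The total variation distance between the laws under $G_0$ and $G_1$ therefore tends to zero, while $\operatorname{dist}(G_1)\ge c\ell_n^{-s}$. This proves the lower bounds in (ii) and (iii), and completes the proof of Theorem 1. ∎
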